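# A Curvature Threshold for Hyperbolic Latent Variable Models of Kingman's Coalescent

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable models with hyperbolic geometry resemble phylogenetic models, and this resemblance has been used to illustrate why fitness is hard to separate from evolutionary history. We determine how far it goes. Let a fixed number $L$ of independent Ornstein–Uhlenbeck traits evolve on Kingman's coalescent with $N$ leaves. We compare this model with Gaussian process latent variable models that use the matching exponential kernel on a hyperbolic space of fixed dimension and curvature $-\kappa$. If $\kappa=o(N^3)$ and $L\ge3$, a single test on the traits distinguishes the tree model from all such latent variable models, with vanishing error. If $\kappa/(N^3\log^4N)\to\infty$, then for any fixed $L$ a two-dimensional model, with a prior depending on $N$, matches the tree model asymptotically in total variation. The same bounds govern approximation of the tree distances, regardless of $L$. The exponent 3 does not improve with dimension, even though the sampled tree itself embeds accurately at lower curvature. The extra cost comes from drawing the latent points independently.

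## 1 Introduction

Generative models of biological data usually treat observations as independent, while phylogenetic models treat them as related through a tree. Weinstein, Amin, Frazer and Marks [16] show that the two descriptions can be confounded, so that fitness is not identifiable in general. Their Theorem 3.3 offers a concrete instance. It states that the distances of an Ornstein–Uhlenbeck tree (OUT) model can be approximated to any accuracy by those of a Gaussian process latent variable model (GPLVM) on the hyperbolic plane, provided the tree is exchangeable and has a minimum branch length.

This raises three questions. Does the conclusion hold for standard priors such as Kingman's coalescent, which is used in the simulations of [16] but has arbitrarily short branches? Does it extend from the hidden distances to the observed data? And how much curvature or dimension does it require?

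We first show that the branch length assumption cannot be met by an infinite exchangeable tree, and that the conclusion fails for Kingman's coalescent. With $N$ leaves and any fixed latent dimension, curvature $o(N^3)$ is too small to reproduce the distances. With three or more traits, the failure can be detected from the data (Sec. 3). We then construct a planar GPLVM that reproduces both the distances and the data once the curvature grows faster than $N^3\log^4N$ (Sec. 4). Finally, we describe the test behind the lower bound (Sec. 6). All proofs are in Appendix A.

## 2 Models of Phylogeny and Latent Geometry

**Traits.** Given a distance matrix $d$ on $\{1,\dots,N\}$, let $\mathcal N(d)$ be the law of $X_1,\dots,X_N\in\mathbb R^L$ under which the $L$ coordinates are independent centered Gaussian vectors with covariance $(e^{-d_{ij}})$. The setting of [16] is $L=1$.

**Tree models.** Stationary standardized Ornstein–Uhlenbeck traits on a tree have law $\mathcal N(\tau)$, where $\tau_{ij}$ is half the path length between leaves $i$ and $j$ ([16], Prop. 2.3). When the leaves are contemporaneous, $\tau$ is an *ultrametric*: the two longest sides of every triangle are equal. In Kingman's coalescent [3], each pair of lineages merges at rate one. We write $P_N$ for the resulting law of $X_{1:N}$, averaged over the tree.

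**Latent variable models.** Let $\mathbb H^D_\kappa$ be hyperbolic space of dimension $D\ge2$ and curvature $-\kappa$, with $\mathbb H^D_0=\mathbb R^D$. A GPLVM is given by
$$
G\sim\mathcal G,\qquad Z_i\overset{iid}{\sim}G,\qquad d_{ij}=d(Z_i,Z_j),\qquad X_{1:N}\sim\mathcal N(d),
$$
where $G$ is a random probability measure on $\mathbb H^D_\kappa$. The kernel $e^{-d}$ is positive semidefinite on this space [2]. The prior $\mathcal G$ is arbitrary and may depend on $N$. Rescaling the metric, as is done in [16], is the same as changing $\kappa$. Let $\mathcal Q_N(D,\kappa)$ be the set of laws of $X_{1:N}$ obtained with curvature in $[-\kappa,0]$.

**Distortion.** Define
$$
\operatorname{dis}(d,\tau)=\sup_{i\ne j}|\log d_{ij}-\log\tau_{ij}|.
$$
The Wasserstein distance $\mathcal W_1$ of [16] is the infimum of $\mathbb E\operatorname{dis}(d,\tau)$ over couplings of the two models.

Throughout, $D$ and $L$ are fixed as $N\to\infty$, and "whp" means with probability tending to one.

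## 3 Identifiability

We start with the hypothesis of Theorem 3.3 of [16].

**Proposition 3.1.** *There is no leaf-exchangeable prior on trees with infinitely many leaves, finite distances, degrees at most three, and all branch lengths at least $\eta>0$.*

The argument in [16] relabels the leaves by a uniform random permutation of $\mathbb N$, but no such distribution exists. For finite $N$, relabeling gives exchangeable points, which need not be conditionally independent. The existence of an approximating GPLVM therefore needs a new argument. Exact agreement is easy to rule out.

**Proposition 3.2.** *Let $L\ge2$, and let $\tau$ be any random ultrametric with positive distances. No GPLVM of finite dimension gives $X_{1:3}$ the law $\mathbb E\,\mathcal N(\tau)$.*

This leaves open whether the difference can be seen in a single dataset, in which all observations share one tree or one Gaussian process. Our main lower bound shows that it can.

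**Theorem 3.3.** *Let $L\ge3$ and $\kappa_N=o(N^3)$. There are events $A_N$, determined by $X_{1:N}$, such that*
$$
P_N(A_N)\to1\qquad\text{and}\qquad\sup_{Q\in\mathcal Q_N(D,\kappa_N)}Q(A_N)\to0.
$$
*In particular, the law of $X_{1:\infty}$ under the Kingman OUT is singular with respect to its law under any GPLVM of fixed dimension and curvature.*

The corresponding result for distances needs no assumption on $L$.

**Theorem 3.4.** *There is $\epsilon_D>0$ with the following property. If $\kappa_N=o(N^3)$, then under any couplings of Kingman's coalescent with GPLVMs on $\mathbb H^D_{\kappa_N}$, we have $\operatorname{dis}(d,\tau)>\epsilon_D$ whp. With infinitely many leaves, $\mathcal W_1\ge\epsilon_D$ at every curvature.*

Thus Theorem 3.3 of [16] does not extend to Kingman's coalescent in any finite dimension.

## 4 Blessings of Curvature

The lower bounds are sharp up to a logarithmic factor, already in the plane.

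**Theorem 4.1.** *Let $L\ge1$ and $\kappa_N/(N^3\log^4N)\to\infty$. There are GPLVMs on $\mathbb H^2_{\kappa_N}$ whose laws $Q_N$ satisfy*
$$
\mathrm{TV}(P_N,Q_N)\to0.
$$
*They can also be coupled with Kingman's coalescent so that $\operatorname{dis}(d,\tau)\to0$ in probability.*

The closest pair of leaves is at distance about $N^{-2}$, and the closest triple has diameter about $N^{-3/2}$. Hyperbolic space looks flat below the scale $\kappa^{-1/2}$. Together, the theorems say that a GPLVM can imitate close pairs in its flat regime, but cannot imitate close triples there.

One might expect the obstruction to be that the sampled tree does not fit in the latent space. In fact it fits at much lower curvature.

**Proposition 4.2.** *If $\kappa_N/(N^{2+2/(D+1)}\log^2N)\to\infty$, the $N$ leaves of Kingman's coalescent can be placed in $\mathbb H^D_{\kappa_N}$ so that $\operatorname{dis}(d,\tau)\to0$ in probability.*

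The exponent here is $8/3$ in the plane and tends to $2$ as $D$ grows. Between this exponent and $3$, accurate embeddings exist, but conditionally independent sampling cannot produce them.

## 5 Related Work

The closest result is Theorem 3.3 of [16], which builds on Sarkar's embedding [12]. Sarkar's scale factor is inversely proportional to the shortest branch. On an $N$-leaf coalescent, it guarantees vanishing distortion only when $\kappa/N^4\to\infty$, and it does not give independent latent points. Sala et al. [11] prove tradeoffs between precision, dimension and distortion for a given tree. Putinar and Vishwakarma [9] represent trees exactly after transforming the distances. Rawal and Vishwanath [10] compare Euclidean and hyperbolic representations for learning on hierarchies. Wilson [17] and Macaulay et al. [7] examine curvature and dimension in phylogenetic inference, and Watanabe et al. [15] develop hyperbolic GPLVMs. By Proposition 4.2, a lower bound for embedding the sampled tree cannot give our threshold.

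Tests for latent geometry have been built from distance comparisons [14] and from triangle counts in random graphs [1]. Our test also counts triples, but each distance is seen through only $L$ Gaussian increments.

Several ingredients are known. The affine independence of Euclidean ultrametric sets is classical [6]. We use the comb representation of the coalescent as stated by Lambert and Schertzer [5], who also show that a fixed number of very recent coalescence times are nearly independent. Placing points along a circle or horocycle to obtain tree-like distances is familiar from network models [4]. The property of exponential mixtures used in Sec. A.5 is their geometric infinite divisibility [8].

## 6 Diagnostic Method

We now describe the test for Theorem 3.3. Choose $M\to\infty$ with $M\le\log N$ and $M\kappa_N/N^3\to0$, and set
$$
r=(M/N^3)^{1/2},\qquad h=N^{-27/20}.
$$
The coalescent has on the order of $M$ triples at scale $r$. The latent space is nearly flat at this scale, since $\kappa_Nr^2\to0$.

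For each ordered triple $(i,j,k)$ of distinct indices, define
$$
Y=(Y_1,Y_2)=\frac{(X_j-X_i,\;X_k-X_i)}{\sqrt r},\qquad
\psi_\alpha(Y)=\big[(1+|Y_1|^2)(1+|Y_2|^2)\big]^{-\alpha}.
$$
Write $\langle f\rangle$ for $M^{-1}$ times the sum of $f$ over all such triples. The test accepts the tree model when all three conditions hold:

- **(T1)** No four observations have squared diameter at most $h$.
- **(T2)** $\langle\psi_{5/4}\rangle\le K_0$.
- **(T3)** $\langle\psi\rangle\ge1/5$.

The constant $K_0$ and the bounded function $\psi$ are constructed in Sec. A.3. They depend only on $D$, $L$ and the desired error level.

The first two conditions prevent a few dense clusters from dominating the sums. The third checks that close triples are plentiful, nondegenerate and nearly ultrametric. If a measure $G$ produced such triples, then drawing $D+2$ points from one small ball would give a nearly ultrametric set, which flat $D$-dimensional space cannot contain. Independence lets us make this argument even though the dataset itself has no cluster of $D+2$ points.

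## 7 Discussion

Up to logarithmic factors, a GPLVM of curvature $-\kappa$ can imitate $\kappa^{1/3}$ samples from the Kingman OUT. With at least three traits it cannot imitate more, whatever its fixed dimension. This does not affect the general non-identifiability of fitness in [16], where the competing model is unrestricted.

Our results concern the matched exponential kernel and noiseless observations. We leave open the factor $\log^4N$, and the total variation threshold for one or two traits. In those cases Theorems 3.4 and 4.1 still apply, but distantly related leaves have nearly equal traits too often for our test.

## A Proofs

### A.1 Preliminaries

Constants $C$ do not depend on $N$ or $G$. For $\kappa>0$, put $\lambda=\sqrt\kappa$ and $\varphi(t)=\sinh(\lambda t/2)$. In the upper half-plane, the points $(2x,1)$ form a horocycle on which
$$
d(x,x')=\varphi^{-1}(|x-x'|).\tag{1}
$$
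The same formula holds on horospheres in higher dimensions. We will use
$$
|\varphi^{-1}(z)-\varphi^{-1}(z')|\le(2/\lambda)\,|\log(z/z')|.\tag{2}
$$

For $k$ leaves of Kingman's coalescent, the merger times $t_{(1)}>\dots>t_{(k-1)}$ have density proportional to
$$
\exp\Big(-\sum_j j\,t_{(j)}\Big).\tag{3}
$$
For fixed $k$, the transformed times $1-e^{-t_{(j)}}$ therefore have bounded joint density. Also, $j$ mergers occur by time $x$ with probability $O(x^j)$.

**Lemma A.1.** *Let $u$ be an ultrametric on $k$ distinct points, let $U\ge\max u$, and put $e_i=\min_{j\ne i}u_{ij}$. Then $(U-u_{ij})\succeq\operatorname{diag}(e_i)$. Moreover, $u$ embeds isometrically in $\mathbb R^{k-1}$, and it does not embed isometrically in $\mathbb H^D_\kappa$ if $k\ge D+2$.*

*Proof.* We have $U-u_{ij}=\int_0^U\mathbf 1\{u_{ij}\le x\}\,dx$. Each integrand is block diagonal with all-ones blocks, and $\{i\}$ is a block when $x<e_i$. This proves the inequality.

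It follows that $-\sum v_iv_ju_{ij}>0$ whenever $v\ne0$ and $\sum v_i=0$. Apply this to the ultrametric $u^2$. The matrix $-u^2/2$ is then a positive definite Gram form on a space of dimension $k-1$, which gives both Euclidean claims.

For $\kappa>0$, apply it to the ultrametric $\cosh(\lambda u)-1$. In the hyperboloid model, the vectors $\sum v_iz_i$ would form a positive definite subspace of dimension $k-1$ in a space of signature $(D,1)$. Hence $k-1\le D$. □

### A.2 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The number of leaves $j$ with $\tau_{1j}\le x$ is at most a deterministic constant $n(x)$. Exchangeability gives $(N-1)\Pr(\tau_{12}\le x)\le n(x)$ for every $N$. So $\tau_{12}=\infty$ almost surely, a contradiction. □

*Proof of Proposition 3.2.* Given the distances, $(X_2-X_1,X_3-X_1)$ has covariance $\Gamma\otimes I_L$, where the $2\times2$ matrix $\Gamma$ determines the three distances. The unconditional characteristic function at $u\in\mathbb R^{2\times L}$ is $\mathbb E\exp(-\operatorname{tr}(uu^\top\Gamma)/2)$. Since $uu^\top$ ranges over all positive semidefinite matrices, this determines the law of $\Gamma$.

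If the two models agreed, $Z_1,Z_2,Z_3$ would almost surely be distinct and ultrametric. By exchangeability so would $Z_1,\dots,Z_{D+2}$, contradicting Lemma A.1. □

### A.3 Proof of Theorem 3.3

*Outline:* We build a function of latent triples whose sum separates the two models. We then show that this sum can be estimated from the traits, provided the latent points are not too clustered. Conditions (T1) and (T2) enforce that proviso.

Put $\delta=1-e^{-d}$, taking $d=\tau$ under the tree model. This is again a metric. For each triple, let $a\le b\le c$ be its side lengths in the metric $\delta/r$, and put $\omega=[(1+a)(1+c)]^{-1}$. Set $\rho=N^{-7/5}$, so that $r\ll\rho\ll h\ll N^{-4/3}$. Call $d$ *sparse* if no four indices have $\delta$-diameter at most $\rho$.

**Lemma A.2.** *There is a Lipschitz function $F(a,b,c)$, supported on $c\le5$ and depending only on $D$, such that*
$$
\int_{0<a<c}F(a,c,c)\,da\,dc\ge\tfrac1{12},
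$$
*while for large $N$, every $G$ on $\mathbb H^D_\kappa$ with $\kappa\le\kappa_N$ satisfies $\int F\,dG^{\otimes3}\le0$.*

*Proof.* Work in the metric $\delta/r$. Take a maximal 1-separated set and the balls of radius 2 around its points. Since $r\to0$ and $\kappa r^2\to0$, volume comparison shows that each point lies in at most $C_D$ of these balls. Every triple with $c\le1$ lies in one of them. Put $\Lambda=C_D\binom{D+2}3$ and $\theta=1/(300\Lambda)$.

Call a triple *defective* if $a\le\theta$ or $c-b\ge\theta'$. For some $\theta'>0$ and all large $N$, any $D+2$ points of diameter at most 4 contain a defective triple. Otherwise, taking a limit with $\theta'\to0$, $r\to0$ and $\kappa r^2\to0$ gives $D+2$ distinct ultrametric points in $\mathbb R^D$, contradicting Lemma A.1.

Draw $D+2$ independent points from $G$ conditioned on one ball. By a union bound, the first three are defective with probability at least $\binom{D+2}3^{-1}$. Multiplying by the cube of the ball's mass and summing over balls gives
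$$
G^{\otimes3}(c\le1)\le\Lambda\,G^{\otimes3}(c\le4,\ \text{defective}).
$$
Therefore
$$
F=(1-c)_+-\Lambda(5-c)_+\Big[(2-a/\theta)_++(c-b)/\theta'\Big]
$$
has nonpositive integral under $G^{\otimes3}$. On $b=c$, its integral is at least $1/6-25\Lambda\theta=1/12$. □

**Lemma A.3.** *Uniformly over $G$ and $\kappa\le\kappa_N$,*
$$
\Pr\Big(d\text{ is sparse},\ \ \langle\mathbf 1\{c\le5\}\rangle\le M^{1/4},\ \ \langle F\rangle\ge\tfrac1{10}\Big)\to0.
$$

*Proof.* Let $\mu=N\sup_zG\{\delta(z,\cdot)\le5r\}$. If $\mu>M^{1/8}$, some such ball contains four samples whp, and $d$ is not sparse.

Otherwise, let $s=\mathbb E\langle\mathbf 1\{c\le5\}\rangle$, and let $f$ be bounded and supported on $c\le5$. Disjoint triples are independent. For overlapping triples, each of the at most two additional points must lie within $5r$ of a shared point. Hence
$$
\operatorname{Var}\langle f\rangle\le Cs(1+\mu)^2/M\le CsM^{-3/4}.
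$$
If $s\ge M^{1/2}$, Chebyshev's inequality shows that the second condition fails whp. If $s<M^{1/2}$, then $\operatorname{Var}\langle F\rangle\to0$ and $\mathbb E\langle F\rangle\le0$, so the third fails whp. □

**Lemma A.4.** *Under Kingman's coalescent:*

1. *For bounded measurable $f$ with bounded support, $\langle f\rangle\to3\int_{0<a<c}f(a,c,c)\,da\,dc$ in probability.*
2. *$\mathbb E\langle\omega^{5/4}\rangle\le48$.*
3. *Whp no four leaves have $\delta$-diameter at most $2\rho$.*
4. *If $L\ge3$, (T1) holds whp.*

*Proof.* By (3), the pair $(a,c)$ has density $3r^2(1-ra)$ on $0<a<c<1/r$. This gives part 2 and the limiting mean in part 1.

For the variance of the unnormalized sum, overlapping triples contribute $O(N^3r^2+N^4r^3+N^5r^4)=O(M)$. Now take two disjoint triples. Five mergers among their six leaves by time $Cr$ have probability $O(r^5)$. Otherwise, both triples have coalesced only if there are exactly four mergers, all within the triples. Each such labeled history has density $1+O(r)$, as it does for two independent coalescents. The covariance is therefore $O(r^5)$, and $N^6r^5\to0$. This proves part 1.

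Part 3 follows from $N^4\rho^3\to0$.

For part 4, put $e_j=\min_{i<j}\delta_{ij}$ for $j=2,3,4$. These are the three transformed merger times of leaves $1,\dots,4$, in some order. By Lemma A.1 with $u=\delta$ and $U=1$, the variance of each coordinate of $X_j$ given the tree and $X_{1:j-1}$ is at least $e_j$. So the four observations have squared diameter at most $h$ with probability at most
$$
C\,\mathbb E\prod_{j=2}^4\min\{1,(h/e_j)^{3/2}\}\le Ch^3.
$$
Finally, $N^4h^3\to0$. □

We now pass from distances to traits. Given $d$, the vector $Y$ has covariance $\Gamma\otimes I_L$, where
$$
\Gamma=\frac1r\begin{pmatrix}2\delta_{ij}&\delta_{ij}+\delta_{ik}-\delta_{jk}\\ \delta_{ij}+\delta_{ik}-\delta_{jk}&2\delta_{ik}\end{pmatrix}.
$$
The triangle inequality gives $b\ge c/2$, $\operatorname{tr}\Gamma\ge2c$, and $\det\Gamma=4ab-(a+b-c)^2\ge3ab$. In particular, $\det(I+\Gamma)\ge1/\omega$.

Let $0<\alpha<3/2\le L/2$. For a standard Gaussian $g\in\mathbb R^L$ and any $y$, Anderson's inequality and $\mathbb E|g|^{-2\alpha}<\infty$ give
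$$
\mathbb E(1+|y+\sigma g|^2)^{-\alpha}\le C(1+\sigma^2)^{-\alpha}.
$$
Apply this to $Y_2$ given $Y_1$, which has variance $\det\Gamma/\Gamma_{11}$, and then to $Y_1$. In each of the cases $\Gamma_{11}=2a,2b,2c$ we obtain
$$
\mathbb E[\psi_\alpha(Y)\mid d]\le C\omega^\alpha.\tag{4}
$$
Degenerate triples follow by continuity.

**Lemma A.5.** *Let $L\ge3$ and $K>0$. There is a bounded continuous $\psi$ such that*
$$
\Pr\big(|\langle\psi\rangle-\langle F\rangle|>\tfrac1{100}\,\big|\,d\big)\to0,
$$
*uniformly over sparse $d$ with $\langle\omega^{5/4}\rangle\le K$ that are either ultrametric or realized in some $\mathbb H^D_\kappa$.*

*Proof.* **Bias.** View $F$ as a function on the closed cone of matrices $\Gamma$ arising from triangles. By the Stone–Weierstrass theorem, the functions $e^{-\operatorname{tr}(B\Gamma)/2}$ with $B\succ0$ span a dense subspace of the continuous functions vanishing at infinity. Approximate $Fe^{\operatorname{tr}\Gamma/2}$ in this way and multiply by $e^{-\operatorname{tr}\Gamma/2}$. We obtain a finite combination with all $B\succeq I$, whose error is an arbitrarily small multiple of $\omega^{5/4}$.

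Write $B=uu^\top$ with $u\in\mathbb R^{2\times L}$. For $s>0$, the function $\cos(u\cdot Y)e^{-s|Y|^2/2}$ has conditional mean
$$
\det(I+s\Gamma)^{-L/2}\exp\Big(-\tfrac12\operatorname{tr}\big(B\Gamma(I+s\Gamma)^{-1}\big)\Big).
$$
As $s\to0$, this converges locally uniformly to $e^{-\operatorname{tr}(B\Gamma)/2}$. It is also bounded, uniformly in $s$, by $C\det(I+\Gamma)^{-L/2}\le C\omega^{3/2}$. To see this, use $B\succeq I$ and apply $e^{-x/2}\le C(1+x)^{-L/2}$ to each eigenvalue of $\Gamma(I+s\Gamma)^{-1}$. The convergence is therefore uniform after division by $\omega^{5/4}$.

Taking $s$ small, we obtain a continuous $\psi$ with
$$
|\psi|\le C\psi_{4/3},\qquad\big|\mathbb E[\psi(Y)\mid d]-F\big|\le\frac{\omega^{5/4}}{200K}.
$$
The bias of $\langle\psi\rangle$ is at most $1/200$.

**Fluctuations.** Fix $c_0$. By (4), the triples with $c>c_0$ contribute at most $CKc_0^{-1/12}$ to $\mathbb E[\langle|\psi|\rangle\mid d]$. This is arbitrarily small for large $c_0$.

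There are $O(M)$ remaining triples. By sparsity, any two of them with different index sets are separated by distance at least $\rho/2$. Their increments are uncorrelated if $d$ is ultrametric.

In $\mathbb H^D_\kappa$, the mixed derivative of $d(z,z')$ along unit vectors at $z$ and $z'$ has magnitude at most $\lambda/\sinh(\lambda d)\le1/d$, and the last bound also holds when $\kappa=0$. So the mixed derivative of $e^{-d}$ has magnitude at most $1+1/d$. Integrating along two geodesic segments of length $O(r)$ shows that the cross-covariances of $Y$ and $Y'$ are $O(r/\rho)=o(1)$.

The covariance of $\psi(Y)$ and $\psi(Y')$ is a continuous function of the joint covariance matrix, which ranges over a compact set. It therefore tends to zero uniformly. The contribution of these triples to $\langle\psi\rangle$ has variance $O(1/M)+o(1)$. Let $N\to\infty$ and then $c_0\to\infty$. □

*Proof of Theorem 3.3.* Fix $\epsilon>0$. By (4) and Lemma A.4, we can choose $K_0$ so that (T2) has probability at least $1-\epsilon$ under $P_N$.

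Next we show that (T2) controls $\langle\omega^{5/4}\rangle$ for every $d$. At least a third of this sum comes from orderings in which $i$ is the vertex shared by the shortest and longest sides. For these, $|Y_1|^2$ and $|Y_2|^2$ are $2a$ and $2c$ times $\chi^2_L$ variables, in some order. If both variables are at most $x\ge1$, then $\psi_{5/4}\ge(2x)^{-5/2}\omega^{5/4}$. Markov's inequality, applied to the total weight of triples where this fails, gives
$$
\Pr\Big(\langle\psi_{5/4}\rangle\ge\tfrac16(2x)^{-5/2}\langle\omega^{5/4}\rangle\;\Big|\;d\Big)\ge1-4L/x.
$$
So we can choose $K\ge48/\epsilon$ such that (T2) has conditional probability at most $\epsilon$ whenever $\langle\omega^{5/4}\rangle>K$. Take $\psi$ from Lemma A.5 for this $K$.

Under $P_N$, Lemmas A.2 and A.4 show that $\langle F\rangle$ converges in probability to a constant that is at least $1/4$. By Lemmas A.4 and A.5, the test accepts with probability at least $1-2\epsilon-o(1)$.

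Under a GPLVM there are three cases.

- If $d$ is not sparse, (T1) fails whp, because $\rho/h\to0$.
- If $\langle\omega^{5/4}\rangle>K$, (T2) holds with conditional probability at most $\epsilon$.
- Otherwise $\langle\mathbf 1\{c\le5\}\rangle\le6^{5/2}K\le M^{1/4}$. By Lemmas A.3 and A.5, the probability that this case occurs and (T3) holds tends to zero.

The test thus accepts with probability at most $\epsilon+o(1)$, uniformly over the GPLVMs. Letting $\epsilon\to0$ slowly gives the events $A_N$. Singularity follows from the Borel–Cantelli lemma along a subsequence with summable errors. □

### A.4 Proof of Theorem 3.4

*Proof.* Suppose $\operatorname{dis}(d,\tau)\le\epsilon\le1/10$. By concavity of $1-e^{-x}$, corresponding values of $\delta$ differ by a factor of at most $e^\epsilon$. Apart from an event of vanishing probability, Lemma A.4 then gives three facts.

First, $d$ is sparse. Second, every triple with $c\le5$ in either metric is among the at most $55M$ triples with $c\le6$ in the tree. Third, since $F$ is Lipschitz, the value of $\langle F\rangle$ under $d$ is at least $1/5-C\epsilon$, where $C$ depends only on $D$.

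For small enough $\epsilon=\epsilon_D$, Lemma A.3 shows that this has vanishing probability. For infinitely many leaves, restrict to the first $N$ and let $N\to\infty$. □

### A.5 Proof of Theorem 4.1

*Outline:* We describe the tree by the gaps between consecutive leaves and show that the short gaps are nearly independent. We reproduce their law on a horocycle using a mixture of two increasing Lévy processes. We then bound the errors in the distances and compare the two Gaussian laws.

Notation introduced here is local to this proof. Set
$$
R=N^{-5/4},\qquad\ell=20\log N,\qquad\eta=2\ell/\lambda,\qquad W=\lambda R/2,\qquad\gamma=2N/\lambda.
$$
The hypothesis says that $\beta:=N^3\eta^2\log^2N\to0$. For large $N$ we also have $W\ge N^{1/4}$, $\gamma\le N^{-1/2}$ and $\gamma W=N^{-1/4}$.

**Step 1: the comb.** Let $T_k=\sum_{j>k}E_j/\binom j2$, where the $E_j$ are independent standard exponentials. Let $V_k$ and $U_i$ be independent uniforms on $[0,1]$. Place a *tooth* of height $T_k$ at $V_k$. If $\tau_{ij}$ is the height of the tallest tooth between $U_i$ and $U_j$, then $\tau$ is distributed as Kingman's coalescent ([5], Prop. 3.1).

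Relabel the leaves in increasing order of $U_i$, and define the *gaps* $t_i=\tau_{i,i+1}$. Then $\tau_{ij}=\max_{i\le k<j}t_k$. The gaps are exchangeable and independent of the relabeling. By (3), their density is proportional to
$$
\exp\Big(-\sum_it_i-\sum_{i<j}\min(t_i,t_j)\Big).
$$

The $n$ teeth higher than $R$ are *tall*, and they cut $[0,1]$ into *cells*. Gaps within a cell are *short*. Let $\mathcal F$ record the tall heights and the relative order of the $U_i$ and $V_1,\dots,V_n$. Let $m_k$ count the $k$-sets of leaves that share a cell, so that
$$
\mathbb Em_k=O(N^kR^{k-1}).
$$
Whp no cell has six leaves, and the number $m\le m_2$ of short gaps is at most $N^{4/5}$. Also $n\le N^2$ whp, since $\mathbb ET_k=2/k$.

Let $\pi_*$ have density proportional to $e^{-Nt}$ on $[0,R]$. Given which gaps are short and the values of the others, the short gaps have density proportional to $e^\Theta$ relative to $\pi_*^{\otimes m}$, where
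$$
\Theta=m\sum t_i-\sum_{i<j}\min(t_i,t_j)
$$
and the sums run over short gaps. Changing one coordinate changes $\Theta$ by at most $mR$. Jensen's inequality and the bounded differences inequality bound the $\chi^2$ divergence by
$$
\mathbb Ee^{2(\Theta-\mathbb E\Theta)}-1\le e^{m^3R^2/2}-1,
$$
which tends to zero when $m\le N^{4/5}$.

We may therefore replace the short gaps by independent draws from $\pi_*$, independent of $\mathcal F$. This changes the law of the distance matrix by $o(1)$ in total variation. From now on, $\tau$ and $t_i$ refer to the modified tree.

Call a pair in different cells *ambiguous* if $\tau_{ij}\le R+\eta$, or if two tall teeth between them have height at least $\tau_{ij}-\eta$. This property is determined by $\mathcal F$. For a pair with fixed original labels, the first event has probability at most $\eta$.

For the second, the first two teeth to fall between the pair have indices $k<k'$ with probability $4/[k'(k'+1)(k'+2)]$, independently of the heights. The merger rate after time $T_{k'}$ is at most $k'^2$, so
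$$
\sum_{k<k'}\Pr(T_k-T_{k'}\le\eta)\le\min(k',\eta k'^2).
$$
Summing over $k'$ gives
$$
\mathbb E\,\#\{\text{ambiguous pairs}\}=O\big(N^2\eta\log(1/\eta)\big).\tag{5}
$$

**Step 2: the law of a short gap.** If $t\sim\pi_*$, then $\varphi(t)$ has density $f(z)\mathbf 1\{z\le\sinh W\}/H$ on $z>0$, where
$$
f(z)=(1+z^2)^{-1/2}e^{-\gamma\operatorname{arcsinh}z},\qquad H=\int_0^We^{-\gamma w}dw\sim W.
$$
We first smooth the cutoff. Choose $s_2$ so that $\pi'(z)=f(z)e^{-z/s_2}/H$ is a probability density. Substituting $z=\sinh w$, this condition reads
$$
\int_W^\infty e^{-\gamma w}e^{-\sinh(w)/s_2}dw=\int_0^We^{-\gamma w}\big(1-e^{-\sinh(w)/s_2}\big)dw.
$$
For a large constant $C$, the left side is larger at $s_2=e^{W+C}$ and smaller at $s_2=e^{W-C}$. Thus $s_2\asymp e^W$.

Outside the window $|w-W|\le\ell$, the two densities differ by $O(e^{-\ell})$ in $L^1$. A maximal coupling of $\varphi(t)$ with $z\sim\pi'$ therefore gives, with probability $1-O(N^{-20})$,
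$$
\varphi^{-1}(z)=t\qquad\text{or}\qquad t,\ \varphi^{-1}(z)\in[R-\eta,R+\eta].\tag{6}
$$

Next put $s_0=N^{20}$ and $q(z)=(1+2z)^{-\gamma}e^{-z/s_2}$, and define
$$
g_0=q\,\frac{e^{-z/s_0}}{\sqrt{1+z^2}},\qquad
g_1=q\,\frac{e^{-z/s_1}-e^{-z/s_0}}z,\qquad
g_2=q\,\frac{1-e^{-z/s_1}}z.
$$
On $[0,N^{50}]$ we have $q=1-O(N^{-1/3})$. Hence $\int g_0=\ell+O(1)$, and $\int g_1=\log(s_1/s_0)+O(1)$ for $s_0\le s_1\le N^{41}$. We can therefore choose $s_1\asymp N^{40}$ with $\int g_1=\int g_0$.

Let $H'=\int(g_0+g_1+g_2)$, and define the probability densities
$$
\pi_A=\frac{2g_0+g_2}{H'},\qquad\pi_B=\frac{2g_1+g_2}{H'},\qquad\pi=\frac{\pi_A+\pi_B}2.
$$
The sum $g_0+g_1+g_2$ differs from $q/\sqrt{1+z^2}$ by at most $(1-z/\sqrt{1+z^2})/s_0$, whose integral is $1/s_0$. Also $|\log(1+2z)-\operatorname{arcsinh}z|\le C/(1+z)$. It follows that $H'\sim W$ and
$$
\mathrm{TV}(\pi,\pi')=O\big((\gamma+1/s_0)/W\big)=o\big(1/(N^2R)\big).\tag{7}
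$$

We use the following facts from [13, Chs. 1, 3, 5 and Thm. 7.3].

- Completely monotone functions are the Laplace transforms of positive measures. They are closed under products and under the substitution $z\mapsto\sqrt z$.
- The reciprocal of a nonzero Stieltjes function $\theta\mapsto a+\int(\theta+s)^{-1}\mu(ds)$, with $a,\mu\ge0$, is a Bernstein function.
- A Bernstein function vanishing at zero is the Laplace exponent of a subordinator, meaning an increasing Lévy process. The process is compound Poisson if the function is bounded.

By the first fact, $g_0$ is completely monotone in $z^2$. So $g_0/\int g_0$ is the density of $|\xi-\xi'|$, where $\xi$ and $\xi'$ are independent $\mathrm{Normal}(0,v)$ given a suitable random variance $v$.

Let $\pi_A^0$ be $\pi_A$ with the component $2g_0/H'$ replaced by an atom at zero of the same mass. This mass is $\varepsilon=O(\ell/W)=O(\eta/R)$. Since $g_1$ and $g_2$ are completely monotone, the Laplace transform $\hat\pi$ of either $\pi_A^0$ or $\pi_B$ is a Stieltjes function. Hence $\Phi=1/\hat\pi-1$ is the Laplace exponent of a subordinator. At an independent standard exponential time, this process has Laplace transform $1/(1+\Phi)=\hat\pi$. Call the two subordinators type A and type B. Type A is compound Poisson, because $\hat\pi\ge\varepsilon$.

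**Step 3: the GPLVM.** The prior draws $G$ as follows.

1. Draw the tall teeth, and then $S\sim\mathrm{Gamma}(N+n+1,1)$.
2. Give each cell type A or B by an independent fair coin.
3. Draw a nondecreasing process $J$ on $[0,S]$, starting at zero. On the image of each cell under $u\mapsto Su$, its increments are those of an independent subordinator of that cell's type.
4. Within type A cells, give each maximal interval on which $u\mapsto J(Su)$ is constant an independent variance $v$, distributed as in Step 2.

Given these choices, $G$ is the law of the point on the horocycle (1) with coordinate
$$
x=J(SU)+\sum_{k\le n:\,V_k<U}\varphi(T_k)+\xi.
$$
Here $U$ is uniform. In a type A cell, $\xi$ is centered normal with the variance assigned to the interval containing $U$. In a type B cell, $\xi=0$.

Draw $N$ independent points and sort them by $U_i$. The information $\mathcal F$ has the same law as in Step 1. Given $\mathcal F$, the $U_i$ and the tall teeth cut $[0,1]$ into $N+n+1$ spacings with the flat Dirichlet law. After multiplication by $S$, these are independent standard exponentials. Given also the types, the increments of $J$ over the spacings are therefore independent, with laws $\pi_A^0$ or $\pi_B$.

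For a short gap $i$, let $z_i$ be its increment if that is positive, and $|\xi_i-\xi_{i+1}|$ otherwise. Two consecutive short gaps both have zero increment with probability at most $\varepsilon^2\mathbb Em_3=O(N^3\eta^2)\to0$. Outside this event, different zero increments use independent variances. So up to $o(1)$ in total variation, the cells are independent given $\mathcal F$, and the values $z_i$ in a cell with $k$ short gaps have law
$$
\tfrac12\big(\pi_A^{\otimes k}+\pi_B^{\otimes k}\big).
$$

Write $\pi_A=\pi+\zeta$ and $\pi_B=\pi-\zeta$, where $\|\zeta\|_1\le\varepsilon$. Terms of odd order in $\zeta$ cancel. The mixture thus equals $\pi$ when $k=1$, and is within $O(\varepsilon^2)$ of $\pi^{\otimes k}$ when $2\le k\le4$. The total error is $O(\varepsilon^2\mathbb Em_3)\to0$. By (7), replacing $\pi$ by $\pi'$ in all short gaps costs a further $o(1)$.

We can therefore couple the GPLVM with the modified tree, sharing $\mathcal F$, so that whp (6) holds for $(t_i,z_i)$ at every short gap. Three more bounds hold whp.

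- All $|\xi_i|\le N^{22}$, since $\mathbb E|\xi_i|\le\int zg_0/\int g_0\le s_0$.
- Every positive increment over a short gap of type A is at least $N^{38}$, since $g_2\le1/s_1$.
- $J(S)\le N^3\varphi(R)$, since whp there are $O(N^2)$ spacings, and each increment has mean $O(s_2)=O(\varphi(R))$.

**Step 4: distances.** Call a pair $i<j$ *exceptional* in any of three cases:

- (i) it is ambiguous;
- (ii) it shares a cell, $j=i+1$, and $t_i\ge R-\eta$;
- (iii) it shares a cell and $j\ge i+2$.

We claim that on the events above,
$$
|d_{ij}-\tau_{ij}|\le\begin{cases}3\eta&\text{for exceptional pairs,}\\N^{-16}&\text{for all other pairs.}\end{cases}\tag{8}
$$

Within a cell, $|x_j-x_i|=(1+O(N^{-16}))\sum_{i\le k<j}z_k$. This is exact in type B cells and for a single zero increment. In every other case, the sum includes an increment of at least $N^{38}$, while the displacements are $O(N^{22})$. The sum has at most four terms, so (2) and (6) give (8).

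Across cells, $x_j-x_i$ equals $\varphi(\tau_{ij})$ plus three contributions: at most $N^2$ other tall teeth, an increment of at most $N^3\varphi(R)$, and displacements of size $O(N^{22})$. The displacements are negligible, because $\varphi(R)$ grows faster than any power of $N$. The ratio $(x_j-x_i)/\varphi(\tau_{ij})$ thus lies in $[1/2,3N^3]$.

If the pair is not ambiguous, the ratio is $1+O(N^{-17})$, because $\varphi(t-\eta)\le N^{-20}\varphi(t)$ for $t\ge\eta$. In both cases (2) gives (8).

Whp all gaps are at least $N^{-3}$. Also, since $\beta\to0$, whp no three leaves have diameter below $\eta\log N$. Every exceptional pair then has $\tau_{ij}\ge\eta\log N$. So (8) shows that $\operatorname{dis}(d,\tau)\to0$ in probability.

**Step 5: traits.** Let $\Sigma=(e^{-\tau_{ij}})$ and $\Sigma'=(e^{-d_{ij}})$. Lemma A.1 gives $\Sigma\succeq\operatorname{diag}(e_i)$, where $e_i=\min_{j\ne i}(1-e^{-\tau_{ij}})$. Hence
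$$
\Delta^2:=\big\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\big\|_F^2\le\sum_{i\ne j}\frac{(d_{ij}-\tau_{ij})^2}{e_ie_j}.
$$

Put $y_i=2/\max(t_i,N^{-3})$ for short gaps, and $y_i=2/R$ otherwise, including for $i=0$ and $i=N$. When all gaps are at least $N^{-3}$, we have $1/e_i\le y_{i-1}+y_i$. By (8), the pairs that are not exceptional contribute $O(N^{-24})$.

Given $\mathcal F$, the $y_i$ are independent with means $O(R^{-1}\log N)$. For a pair in case (i) or (iii), no short gap is adjacent to both leaves. In case (ii), the shared gap has $y_i\le4/R$. Conditional on $\mathcal F$ and on the pair being exceptional, the mean of $(y_{i-1}+y_i)(y_{j-1}+y_j)$ is therefore $O(R^{-2}\log^2N)$.

The expected number of pairs in case (i) is given by (5). In case (ii) it is $O(N^2R\cdot\eta/R)$, and in case (iii) it is $O(N^3R^2)$. So on the events above, the exceptional pairs contribute at most a random variable with mean
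$$
O\Big(\frac{\eta^2\log^2N}{R^2}\big[N^2\eta\log(1/\eta)+N^3R^2\big]\Big)=O\Big(\beta\big[N^{3/2}\eta\log(1/\eta)+1\big]\Big)=O(\beta).
$$
Thus $\Delta\to0$ in probability.

When $\Delta\le1/2$, the Gaussian formula gives $\mathrm{KL}(\mathcal N(d)\,\|\,\mathcal N(\tau))\le L\Delta^2/2$. Apply Pinsker's inequality and average over the coupling. Together with Step 1, this gives $\mathrm{TV}(P_N,Q_N)\to0$. □

### A.6 Proof of Proposition 4.2

*Proof.* Any ultrametric $\tau$ on at most $D+1$ points embeds isometrically in $\mathbb H^D_\kappa$. Indeed, $\varphi(\tau)$ embeds in $\mathbb R^D$ by Lemma A.1. By (1), this places $\tau$ on a horosphere in $\mathbb H^{D+1}_\kappa$, and any $D+1$ points lie in a totally geodesic copy of $\mathbb H^D_\kappa$.

Order the $N$ leaves as in the comb, and place leaf $j$ on a horocycle at $x_j=\sum_{i<j}\varphi(t_i)$. By (2), every distance has error at most $r_0=(2/\lambda)\log N$. By hypothesis, we can choose $K\to\infty$ so that $r_1=K^{D+1}r_0$ satisfies $N^{D+2}r_1^{D+1}\to0$.

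Whp every clade at time $r_1$ then has at most $D+1$ leaves, and so at most $D$ mergers. For each such clade, one of the $D+1$ intervals $(K^jr_0,K^{j+1}r_0]$, $0\le j\le D$, contains none of its mergers. Call this interval $(y,Ky]$. Embed each of its subclades at time $y$ isometrically, keeping one point of the subclade fixed. Each point moves by at most $3y$.

Distances within subclades are now exact. Two leaves in different subclades, with scales $y$ and $y'$, have $\tau_{ij}>K\max(y,y')$ and error at most $7\max(y,y')$. Every relative error is therefore at most $7/K\to0$. □
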